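\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\vec}[1]{\text{\boldmath $#1$}}

\begin{document}

\begin{center}
  \Large\bfseries A note on testing insensitivity with a single distribution
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
  Suppose that the stationary occupancy distribution of a stochastic
  network is unchanged when the exponential workload distribution of
  one class is replaced by one other distribution with the same mean.
  We ask whether that class must be in partial balance.  For networks
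  with a symmetric discipline, a finite stationary rate of transitions
  and no immediate feedback, the answer is yes for every
  non-exponential mixture of exponentials and every non-exponential
  two-phase distribution.  It is no, even for finite networks, for an
  open dense set of distributions which includes the deterministic one.
  For finite last-in-first-out networks we find exactly which
  distributions suffice, and we show that the same criterion is not
  sufficient under processor sharing.
\end{quotation}

\section{Introduction}

For a wide range of queueing and loss networks, partial balance is
equivalent to \emph{insensitivity}, the property that the stationary
occupancy distribution depends on the workload distributions only
through their means.  Zachary (2007) gives a direct treatment for
processor-sharing networks with arbitrary state-dependent rates and
routing.  He shows that partial balance makes stationary the
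distribution under which the residual workloads are conditionally
independent, each with its equilibrium distribution.  His Theorem~2 also
contains a converse: if the same occupancy distribution is stationary
for \emph{all} workload distributions of mean one, then partial balance
holds.

Anyone who checks a network for insensitivity tries only a few
distributions, and it is natural to ask what such a check can prove.
Call a distribution~$\mu$ \emph{conclusive} if a class must be in
partial balance whenever replacing its exponential workload distribution
by $\mu$ leaves the occupancy distribution unchanged.  In the present
paper we ask which distributions are conclusive.

The converse in Zachary's paper is due to Bonald and Prouti\`ere (2002,
2003).  The argument needs only one distribution in each class, namely
an exponential distribution mixed with an atom at zero.  However, the
point of this choice is that it amounts to a change of transition rates,
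so that the occupancy is still a Markov chain.  The argument does not
apply to any non-exponential distribution on $(0,\infty)$.  For
generalised semi-Markov processes the necessity of partial balance goes
back to Matthes and his co-workers; see Schassberger (1977, 1978) and
Konstantopoulos and Walrand (1989), and for a related setting Whittle
(1985) and Fakinos (1990).  Testing with a two-phase lifetime is a
device of that theory.  For a class which never holds more than one
individual, the two-phase case of our first theorem should therefore be
regarded as essentially classical.  When the class holds many
individuals there is a further difficulty: their residual workloads may
be dependent, and the occupancy distribution gives no direct information
about this dependence.  We are not aware of an earlier treatment of this
case, or of an attempt to identify the conclusive distributions.

We allow any symmetric discipline in the sense of Kelly (1979).  We
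assume that transitions occur at a finite stationary rate and that an
individual which completes its workload leaves its class.  We show that
every non-exponential mixture of exponentials, and every non-exponential
distribution with two phases, is conclusive
(Theorem~\ref{thm:main}).  For a finite network which is not in partial
balance we also find the direction of the change
(Theorem~\ref{thm:sign}).  There is an explicit function of the
occupancy, depending only on the rates, whose stationary mean is zero
for exponential workloads, strictly positive for every hyperexponential
distribution, and strictly negative for the two-stage Erlang
distribution.

Most distributions, on the other hand, are not conclusive.  A necessary
condition is that the Laplace transform of $\mu$ should differ from
$1/(1+s)$ at every point of the open right half of the complex plane.
For finite last-in-first-out networks this condition is also sufficient
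(Theorem~\ref{thm:lifo}).  It fails on an open dense set of
distributions.  In particular there are sensitive networks whose
occupancy distributions under deterministic and exponential workloads
are exactly the same.  Under processor sharing the condition is not
sufficient (Theorem~\ref{thm:ps}), and for that discipline we do not
obtain a complete characterisation.

The positive results come from using Zachary's product distribution in
networks for which it is \emph{not} stationary.  His flux calculation
then measures its failure to be stationary, and we combine this with the
dissipation of relative entropy.  The use of vanishing dissipation to
identify a stationary distribution is familiar from Holley (1971), and
that of a non-stationary product measure as reference from Yau (1991).
The additional observation here is that, for the distributions of
Theorem~\ref{thm:main}, the dissipation can be computed from the
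occupancy distribution alone.

In Section~\ref{sec:single} we consider one class and treat the rest of
the network as its environment.  Section~\ref{sec:fail} concerns the
distributions which are not conclusive.  In Section~\ref{sec:multi} we
return to multi-class processor-sharing networks, where $N-1$ comparisons
suffice for $N$ classes.

\section{Networks with a single tested class}
\label{sec:single}

Let $Y$ be a countable set of \emph{occupancy states}.  The
\emph{level} $k(y)\in\Zp$ of a state $y$ is the number of individuals in
the class under test; we suppose that $Y_+=\{y:k(y)>0\}$ is nonempty.
There are three families of nonnegative rates: $\alpha(y,z)$ for
\emph{arrivals}, where $k(z)=k(y)+1$; $\beta(y,z)$ for
\emph{completions}, where $k(z)=k(y)-1$; and $\sigma(y,z)$ for
\emph{side transitions}, where $k(z)=k(y)$ and $z\ne y$.  Their sums
over $z$ are finite and are denoted by $\alpha(y)$, $\beta(y)$ and
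$\sigma(y)$.  For $y\in Y_+$ we require $\beta(y)>0$, and we put
$p(y,z)=\beta(y,z)/\beta(y)$.

The individuals of the class occupy positions $1,\dots,k(y)$.  A
\emph{symmetric discipline} is given by a probability vector
$(\gamma_l(y),\,1\le l\le k(y))$ for each $y\in Y_+$.  Arrivals and side
transitions occur at the stated rates, and side transitions do not
affect the individuals of the class.  An arrival which takes the
occupancy to $z$ is inserted at position $l$ with probability
$\gamma_l(z)$, and brings an independent workload with
distribution~$\mu$.  In state $y$ the workload in position $l$ decreases
at rate $\beta(y)\gamma_l(y)$.  When it reaches zero the individual is
removed, and the occupancy moves to $z$ with probability $p(y,z)$.
Insertions and removals preserve the order of the other individuals, and
any simultaneous completions are dealt with in order of position.
Processor sharing is the case $\gamma_l(y)=1/k(y)$, and
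last-in-first-out (preemptive resume) is the case $\gamma_{k(y)}(y)=1$.
\emph{All workload distributions are on $(0,\infty)$ and have mean one.}

For exponential workloads the occupancy is a Markov chain with generator
\[
  Ag(y)=\sum_z\bigl(\alpha(y,z)+\beta(y,z)+\sigma(y,z)\bigr)
  \bigl(g(z)-g(y)\bigr).
\]
We assume throughout that this chain is irreducible and positive
recurrent, and that its stationary distribution $\pi$ satisfies
\begin{equation}\label{eq:flux}
  \sum_y\pi(y)\bigl(\alpha(y)+\beta(y)+\sigma(y)\bigr)<\infty .
\end{equation}
Define
\[
  a(y)=\sum_z\pi(z)\alpha(z,y),\qquad c(y)=\pi(y)\beta(y),\qquad
  d(y)=a(y)-c(y).
\]
We call the network \emph{balanced} if $d(y)=0$ for all $y$.  These are
the partial balance equations for the tested class.

Fix a state $o$ of level zero.  For any $\mu$, entrances to $o$ are
regeneration times, and we call the path from $o$ to the next entrance
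to $o$ a \emph{cycle}.  The network is \emph{stable under $\mu$} if a
cycle almost surely ends after finitely many transitions and its
duration has finite mean.  The stationary occupancy probability
$\pi_\mu(y)$ is then the mean time spent in $y$ during a cycle, divided
by the mean duration of a cycle.  The distribution $\mu$ is
\emph{conclusive} for a family of networks if every member of the family
which is stable under $\mu$ and has $\pi_\mu=\pi$ is balanced.

We next describe the distributions for which we have a positive result.
Suppose that $\mu$ is the lifetime distribution of a Markov jump process
on a standard Borel space $E$ of \emph{phases}.  The process has initial
distribution $\eta$, jumps according to a bounded rate kernel
$q(x,dx')$, and is killed at a finite, but possibly unbounded, rate
$h(x)$.  Let $\bar\eta(B)$ be the mean time which it spends in
$B\subseteq E$.  Then $\bar\eta$ is a probability measure.  Counting
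entrances to and exits from a set of phases gives
\begin{equation}\label{eq:phase}
  \eta(dx)+\int_E\bar\eta(dx')q(x',dx)=\bigl(q(x,E)+h(x)\bigr)\bar\eta(dx),
\end{equation}
and in particular $\int h\,d\bar\eta=1$.  We call $\mu$ \emph{affine},
with coefficient $\theta$, if it is not exponential and has such a
representation in which
\begin{equation}\label{eq:affine}
  \eta(dx)=\bigl(1+\theta(h(x)-1)\bigr)\bar\eta(dx).
\end{equation}
Since $\mu$ is not exponential, $h$ is not $\bar\eta$-almost surely
constant.  Also $\theta\ne0$, since otherwise $\mu$ would equal its own
equilibrium distribution and so would be exponential.

There are two main families of affine distributions.
\begin{enumerate}
\item[(i)] Every non-exponential mixture of exponential distributions is
  affine with $\theta=1$: take $E=(0,\infty)$, $q=0$ and $h(x)=x$, and
  use \eqref{eq:phase}.  These are the distributions with completely
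  monotone densities.  They include the hyperexponential distributions,
  and the gamma and Weibull distributions with shape parameter less than
  one.
\item[(ii)] Every non-exponential distribution with two phases is
  affine.  For, on a two-point space, every function of
  $\bar\eta$-mean zero is a multiple of $h-1$.  The two-stage Erlang
  distribution has $h=(0,2)$, $\eta=(1,0)$,
  $\bar\eta=(\frac12,\frac12)$ and $\theta=-1$.
\end{enumerate}

\begin{theorem}\label{thm:main}
  Let $\mu$ be affine.  If a network as above, with any symmetric
  discipline, is stable under $\mu$ and has $\pi_\mu=\pi$, then it is
  balanced.
\end{theorem}

When $Y$ is finite, define a function $H$ by induction on the level,
setting $H=0$ at level zero and
\begin{equation}\label{eq:H}
  H(y)=\frac{d(y)}{c(y)}+\sum_zp(y,z)H(z),\qquad y\in Y_+ .
\end{equation}
Put $W=AH$.  This function depends on neither $\mu$ nor the discipline,
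and its mean $\pi W$ under $\pi$ is zero.

\begin{theorem}\label{thm:sign}
  Suppose that $Y$ is finite and that the network is not balanced.  If
  $\mu$ is affine with coefficient $\theta$ and the network is stable
  under $\mu$, then $\theta\,\pi_\mu W>0$.
\end{theorem}

\begin{rem}
  When $Y$ and $E$ are both finite, stability is automatic.  Thus in a
  finite network the single number $\pi_\mu W$, for any one
  hyperexponential $\mu$, decides whether partial balance holds.
  Further, the network is balanced if one hyperexponential distribution
  and the two-stage Erlang distribution give the same occupancy
  distribution as each other.
\end{rem}

Both theorems follow from two lemmas.  For a stable network, the
\emph{flux} of a given kind of transition is the mean number of such
transitions in a cycle, divided by the mean duration of a cycle.  Let
$c_\mu(y)$ be the flux of completions out of state $y$, and put
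\[
  e(y)=c_\mu(y)-\pi_\mu(y)\beta(y).
\]
The first lemma shows that $e$ can be read from the occupancy
distribution.  It does not require $\mu$ to be affine.

\begin{lemma}\label{lem:flux}
  Suppose that the network is stable under $\mu$, and that either $Y$ is
  finite or $\pi_\mu=\pi$.  Then $\sum_yc_\mu(y)<\infty$ and, for every
  bounded function $g$ on $Y$,
  \begin{equation}\label{eq:occ}
    \pi_\mu(Ag)=\sum_{y\in Y_+}e(y)\Bigl(g(y)-\sum_zp(y,z)g(z)\Bigr).
  \end{equation}
  If $\pi_\mu=\pi$, then $e(y)=0$ for all $y$.
\end{lemma}

\begin{proof}
  The flux from $y$ to $z$ is $\pi_\mu(y)\alpha(y,z)$,
  $\pi_\mu(y)\sigma(y,z)$ or $c_\mu(y)p(y,z)$, according to the kind of
  transition.  The first two are summable, by \eqref{eq:flux} or by the
  finiteness of $Y$.  So is the third, since a cycle contains as many
  completions as arrivals.  The increments of $g$ around a cycle sum to
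  zero, and taking expectations gives \eqref{eq:occ}.

  If $\pi_\mu=\pi$ the left side of \eqref{eq:occ} vanishes.  Taking $g$
  to be the indicator of a state $z$ gives $e(z)=\sum_{y\in Y_+}e(y)p(y,z)$.
  Hence $\sum_{z:k(z)=k}|e(z)|$ is nondecreasing in $k$.  It is also
  summable in $k$, and so it is zero.
\end{proof}

\begin{lemma}\label{lem:entropy}
  Under the conditions of Lemma~\ref{lem:flux}, suppose that $\mu$ is
  affine with coefficient $\theta$.  Then
  \begin{equation}\label{eq:key}
    \theta\sum_{y\in Y_+}\frac{d(y)e(y)}{c(y)}\ge0,
  \end{equation}
  and equality holds only if the network is balanced.
\end{lemma}

\begin{proof}
  Give each individual its own copy of the phase process, run at the
  rate at which that individual is served.  This does not alter the law
  of the occupancy process.  The network becomes a Markov jump process
  with states $\xi=(y,x_1,\dots,x_{k(y)})$; let $R(\xi,d\xi')$ be its
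  rate kernel.

  Let $\bar\eta_y$ be the distribution under which the occupancy is $y$
  and the phases are independent with distribution $\bar\eta$.  For
  $y\in Y_+$, obtain $\hat\eta_y$ from $\bar\eta_y$ by choosing position
  $l$ with probability $\gamma_l(y)$ and giving the phase there the
  distribution $\eta$ instead.  By \eqref{eq:affine},
  \begin{equation}\label{eq:hat}
    \frac{d\hat\eta_y}{d\bar\eta_y}
    =1+\theta\sum_l\gamma_l(y)\bigl(h(x_l)-1\bigr).
  \end{equation}
  Put $\Pi=\sum_y\pi(y)\bar\eta_y$ and
  $J(d\xi,d\xi')=\Pi(d\xi)R(\xi,d\xi')$.  The measure $J$ is finite by
  \eqref{eq:flux}.

  We first show that, for bounded measurable $f$,
  \begin{equation}\label{eq:zach}
    \int\bigl(f(\xi')-f(\xi)\bigr)J(d\xi,d\xi')
    =\sum_{y\in Y_+}d(y)\bigl(\hat\eta_yf-\bar\eta_yf\bigr).
  \end{equation}
  This is the calculation of Zachary (2007), carried out without
  assuming balance.  Consider the net flow of mass into the states with
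  occupancy~$y$.  Arrivals into $y$ contribute $a(y)\hat\eta_y$.  By
  \eqref{eq:phase}, changes of phase and completions out of $y$ together
  contribute $-c(y)\hat\eta_y$.  Since $\int h\,d\bar\eta=1$, all other
  transitions contribute multiples of $\bar\eta_y$, with total
  coefficient
  \[
    \sum_z\pi(z)\bigl(\beta(z,y)+\sigma(z,y)\bigr)
    -\pi(y)\bigl(\alpha(y)+\sigma(y)\bigr).
  \]
  As $\pi A=0$, this equals $c(y)-a(y)$, and \eqref{eq:zach} follows.

  Now let $P$ be the normalised occupation measure of the jump process
  over a cycle, so that $P(d\xi)R(\xi,d\xi')$ is the flux of its jumps.
  This flux is finite, by the proof of Lemma~\ref{lem:flux} and the
  boundedness of $q$.  Its two marginals agree, since a cycle is a
  closed path.

  By \eqref{eq:phase}, both $\eta$ and $\bar\eta q$ are absolutely
  continuous with respect to $\bar\eta$.  Hence the second marginal of
  $J$ is absolutely continuous with respect to $\Pi$.  Induction on the
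  number of jumps gives the following property.
  \begin{itemize}
  \item[($*$)] If the initial distribution is absolutely continuous with
    respect to $\Pi$, then so is the law of each state of the jump
    chain, and the law of each pair of successive states is absolutely
    continuous with respect to $J$.
  \end{itemize}
  Since $o$ is an atom of $\Pi$, it follows that $P$ has a density $u$
  with respect to~$\Pi$.  We have $\pi_\mu(y)=\pi(y)\bar\eta_yu$ and
  $c_\mu(y)=c(y)\int\sum_l\gamma_l(y)h(x_l)\,u\,d\bar\eta_y$.  Thus
  \eqref{eq:hat} gives
  \begin{equation}\label{eq:obs}
    \hat\eta_yu-\bar\eta_yu=\theta\,e(y)/c(y),\qquad y\in Y_+ .
  \end{equation}

  For $K>1$ and $v\ge0$, let $v_K$ be the point of $[1/K,K]$ nearest to
  $v$.  For $v,w\ge0$ define
  \[
    \Delta_K(v,w)=w_K-v_K-v(\log w_K-\log v_K)
    =\int_{[v\wedge w,\,v\vee w]\cap[1/K,K]}\Bigl|1-\frac vt\Bigr|\,dt .
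  \]
  As $K\to\infty$ this increases to a limit $\Delta(v,w)\in[0,\infty]$,
  which is zero only when $v=w$.  The equality of the marginals of
  $u(\xi)J(d\xi,d\xi')$ gives
  \[
    \int u(\xi)\bigl(\log u_K(\xi')-\log u_K(\xi)\bigr)J(d\xi,d\xi')=0 .
  \]
  Subtracting this from \eqref{eq:zach} with $f=u_K$, we obtain
  \[
    \int\Delta_K\bigl(u(\xi),u(\xi')\bigr)J(d\xi,d\xi')
    =\sum_{y\in Y_+}d(y)\bigl(\hat\eta_yu_K-\bar\eta_yu_K\bigr).
  \]
  Let $K\to\infty$, using monotone convergence on the left and dominated
  convergence, with $u_K\le1+u$, on the right.  When $Y$ is finite the
  latter is justified since $\bar\eta_yu$ and $\hat\eta_yu$ are finite.
  When $\pi_\mu=\pi$ they are both equal to one, by
  Lemma~\ref{lem:flux} and \eqref{eq:obs}, while
  $\sum_y|d(y)|<\infty$ by \eqref{eq:flux}.  In either case
  \begin{equation}\label{eq:diss}
    \int\Delta\bigl(u(\xi),u(\xi')\bigr)J(d\xi,d\xi')
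    =\theta\sum_{y\in Y_+}\frac{d(y)e(y)}{c(y)},
  \end{equation}
  which proves \eqref{eq:key}.

  Suppose finally that \eqref{eq:diss} is zero, so that
  $u(\xi)=u(\xi')$ for $J$-almost all $(\xi,\xi')$.  By ($*$), $u$ is
  almost surely constant along the process started from~$\Pi$.  From
  $\Pi$-almost every state, each occupancy transition of positive rate
  has positive probability of being the next one.  For an arrival or a
  side transition this is because the total jump rate is finite.  For a
  completion it is because the remaining workloads are almost surely
  finite.  By ($*$) and irreducibility, $o$ is therefore reached with
  positive probability, in finitely many jumps, from $\Pi$-almost every
  state.  Hence $u=u(o)$ almost everywhere, and so $P=\Pi$.

  The left side of \eqref{eq:zach} now vanishes for every $f$, so that
  $d(y)(\hat\eta_y-\bar\eta_y)=0$ for every $y\in Y_+$.  Under
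  $\bar\eta_y$ the variables $h(x_l)$ are independent and nonconstant.
  Thus $\hat\eta_y\ne\bar\eta_y$ by \eqref{eq:hat}, and $d(y)=0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:sign}]
  If $\pi_\mu=\pi$ then $e=0$ by Lemma~\ref{lem:flux}.  So equality
  holds in \eqref{eq:key}, and the network is balanced.  If $Y$ is
  finite, then \eqref{eq:H} and \eqref{eq:occ} with $g=H$ show that the
  left side of \eqref{eq:key} is $\theta\,\pi_\mu W$.  By
  Lemma~\ref{lem:entropy} this is strictly positive unless the network
  is balanced.
\end{proof}

\begin{rem}
  The dissipation in \eqref{eq:diss} involves the density $u$ averaged
  against the phase distribution of an \emph{entering} individual.  The
  occupancy distribution determines $u$ averaged against that of a
  \emph{leaving} individual.  Condition~\eqref{eq:affine} makes the one
  average computable from the other.  This is why nothing needs to be
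  known about the dependence between different individuals.
\end{rem}

\section{Distributions which are not conclusive}
\label{sec:fail}

Let $F$ be the distribution function of $\mu$, put $\bar F=1-F$, and let
$L(s)=\int e^{-sx}\mu(dx)$.  Consider the condition
\begin{equation}\label{eq:C}
  (1+s)L(s)\ne1\qquad\text{for all complex $s$ with $\re s>0$.}
\end{equation}

\begin{theorem}\label{thm:lifo}
  A distribution $\mu$ is conclusive for finite last-in-first-out
  networks if and only if \eqref{eq:C} holds.  If \eqref{eq:C} fails,
  there is a finite counterexample in which the level never exceeds one,
  so that all disciplines coincide.  If it fails at a real $s$, four
  states are enough.
\end{theorem}

\begin{proof}
  Suppose first that \eqref{eq:C} holds, and that a finite
  last-in-first-out network is stable under $\mu$ with $\pi_\mu=\pi$.
  Fix a level $k\ge1$.  As is usual in matrix-analytic arguments (see
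  Neuts, 1981), we delete the excursions above this level.  An
  individual in position $k$ is served exactly when the level is $k$,
  and we use the service it has received as a clock.  On this clock,
  side transitions occur at rates $\sigma(y,z)/\beta(y)$ and excursions
  begin at rates $\alpha(y,z)/\beta(y)$.  Since the network is stable
  and $\pi_\mu$ is strictly positive, every excursion ends almost
  surely.  The law of its final state depends only on its initial
  state~$z$.  The occupancy seen by the individual is therefore a Markov
  chain on level $k$, with some conservative generator $Q$, stopped at
  an independent time with distribution $\mu$.

  Regard $a$ and $c$ as row vectors indexed by the states of level $k$,
  and put
  \[
    \Lambda=\int e^{xQ}\mu(dx),\qquad
    \bar\Lambda=\int_0^\infty e^{xQ}\bar F(x)\,dx .
  \]
  Individuals enter position $k$ with flux $a$.  Hence $a\Lambda$ gives
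  the flux of completions in each state, and $a\bar\Lambda$ gives the
  mean rate at which work is done in each state.  The former equals $c$
  by Lemma~\ref{lem:flux}, and the latter equals $c$ because
  $\pi_\mu=\pi$.  Integration by parts gives $\bar\Lambda Q=\Lambda-I$,
  so that $cQ=c-a$.  Substituting $a=c(I-Q)$ in $a\Lambda=c$ yields
  \[
    cT=0,\qquad\text{where } T=(I-Q)\Lambda-I .
  \]
  The eigenvalue $0$ of $Q$ is semisimple, since $e^{xQ}$ is bounded.
  By Gershgorin's theorem every other eigenvalue has the form $-s$ with
  $\re s>0$.  So on the space of row vectors of the form $vQ$, the
  eigenvalues of $T$ are numbers $(1+s)L(s)-1$ with $\re s>0$.  By
  \eqref{eq:C}, $T$ is invertible on this space.  As $(cQ)T=(cT)Q=0$, we
  conclude that $cQ=0$, that is, $a=c$.

  Suppose now that $(1+s)L(s)=1$ for some $s$ with $\re s>0$.  Let
  $\omega=e^{i\vartheta}$ be the $M$th root of unity with least positive
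  argument.  Take $M\ge3$ so large that
  $|\im s|<\cot(\vartheta/2)\re s$.  Then there are $r_+,r_->0$ with
  \[
    r_+(1-\omega^{-1})+r_-(1-\omega)=s .
  \]
  If $s$ is real we may instead take $M=2$ and $r_\pm=s/4$.  Choose
  $0<\epsilon<1/|1+s|$ and, for $j\in\mathbb{Z}_M$, put
  \[
    v_j=1+\epsilon\re\bigl((1+s)\omega^j\bigr),\qquad
    w_j=1+\epsilon\re\omega^j .
  \]
  These numbers are positive, and $\sum_jv_j=\sum_jw_j=M$.  We may
  therefore choose $b_j>0$ with $b_{j-1}-b_j=v_j-w_j$ for all $j$.

  Let $Y=\{0,1\}\times\mathbb{Z}_M$, the first coordinate being the
  level.  From $(0,j)$ there is an arrival to $(1,j)$ at rate $v_j$, and
  a side transition to $(0,j+1)$ at rate~$b_j$.  In $(1,j)$ the
  individual is served at unit rate, its completion leads to $(0,j)$,
  and there are side transitions to $(1,j\pm1)$ at rates $r_\pm$.
  Watched only at level zero, the occupancy is an irreducible finite
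  Markov chain.  Each visit to level one has mean duration one, and so
  the network is stable.

  Let $Q$ be the generator of the side transitions at level one, and
  define $\Lambda$ and $\bar\Lambda$ as before.  The constant vector and
  the vector $(\omega^j)$ are left eigenvectors of $Q$, with eigenvalues
  $0$ and $-s$.  Both $L(s)$ and $(1-L(s))/s$ equal $1/(1+s)$, and hence
  $v\Lambda=v\bar\Lambda=w$.  Give each state of level zero weight one.
  The flux into $(0,j)$ is then $b_{j-1}+w_j$, which equals the flux
  $b_j+v_j$ out of it.  The corresponding weight of $(1,j)$ is $w_j$.
  Thus
  \[
    \pi_\mu(0,j)=\frac1{2M},\qquad\pi_\mu(1,j)=\frac{w_j}{2M}.
  \]
  The same calculation applies to the exponential distribution, so that
  $\pi_\mu=\pi$.  However $2M\,d(1,0)=v_0-w_0=\epsilon\re s>0$, and the
  network is not balanced.
\end{proof}

\begin{corollary}\label{cor:generic}
  Condition~\eqref{eq:C} fails on a set which is open and dense in the
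  weak topology on workload distributions, and which contains every
  distribution with finite support.  It fails at a real $s$ whenever
  $\mu$ has variance in $(1,\infty]$ and $F(x)=o(x)$ as $x\to0$.
\end{corollary}

\begin{proof}
  Suppose that $\mu$ has finite support, with least point $x_0>0$ of
  mass~$p_0$.  Then $e^{x_0s}L(s)\to p_0$ as $\re s\to\infty$, uniformly
  in $\im s$.  Choose real $\tau_m\to\infty$ with $e^{ix_0\tau_m}=i$, and
  put $s_m=x_0^{-1}\log(p_0\tau_m)+i\tau_m$.  Locally uniformly in
  $z\in\mathbb{C}$,
  \[
    (1+s_m+z)L(s_m+z)-1\to e^{-x_0z}-1 .
  \]
  By Hurwitz's theorem, \eqref{eq:C} fails at a point near $s_m$ for all
  large $m$.  The distributions with finite support are dense, as may be
  seen by conditioning a workload on finite partitions of $(0,\infty)$.
  Weak convergence implies locally uniform convergence of Laplace
  transforms on $\re s>0$.  So, again by Hurwitz's theorem, the
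  non-exponential distributions for which \eqref{eq:C} fails form an
  open set.

  For the last statement, note that as $s\downarrow0$ the ratio
  $((1+s)L(s)-1)/s^2$ tends to the variance of $\mu$ minus one, which is
  positive.  On the other hand $F(x)=o(x)$ implies that
  $(1+s)L(s)\to0$ as $s\to\infty$.
\end{proof}

\begin{rem}
  In particular the deterministic distribution is not conclusive, and
  neither are the Erlang distributions with sufficiently many stages.
  Every lognormal distribution with variance greater than one already
  fails on a network with four states.
\end{rem}

By Theorem~\ref{thm:lifo}, condition~\eqref{eq:C} is necessary under
processor sharing too.  There, however, the simultaneous service of two
individuals gives a further way for a test to fail.

\begin{theorem}\label{thm:ps}
  There are a distribution $\mu$ satisfying \eqref{eq:C} and a
  processor-sharing network with four states which is stable under
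  $\mu$, has $\pi_\mu=\pi$, and is not balanced.
\end{theorem}

\begin{proof}
  Take the Erlang loss system with capacity two, unit arrival rate, and
  unit service rate for each individual.  Split its top state into two
  states $2_+$ and $2_-$.  Arrivals in state $1$ lead to $2_+$, and
  completions in either top state lead to~$1$.  Side transitions between
  $2_+$ and $2_-$ occur at rate $s/2$ in each direction, where $s>0$.
  Since $a(2_-)=0$, this network is not balanced.

  The side transitions do not affect the loss system, which is stable
  under every $\mu$.  By Theorem~1 of Zachary (2007), its levels have
  stationary probabilities $\frac25,\frac25,\frac15$, and at level one
  the residual workload has tail $\bar G(t)=\int_t^\infty\bar F(x)\,dx$.
  A stay at level two therefore lasts longer than $t$ with probability
  $\bar F(t)\bar G(t)$, and
  \[
    \pi_\mu(2_+)-\pi_\mu(2_-)
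    =\frac25\int_0^\infty e^{-st}\bar F(t)\bar G(t)\,dt
    =\frac15\Bigl(1-s\int_0^\infty e^{-st}\bar G(t)^2\,dt\Bigr).
  \]
  It is thus enough to find $\mu$ satisfying \eqref{eq:C} such that
  \[
    D(s)=\int_0^\infty e^{-st}\bigl(\bar G(t)^2-e^{-2t}\bigr)\,dt
  \]
  vanishes for some $s>0$.

  For $\lambda\ge2$ let
  \[
    \psi_\lambda(t)=e^{-t}\sum_{j=0}^3\binom3j
    \Bigl(\frac1\lambda-1\Bigr)^j\frac{t^{j+2}}{(j+2)!},
  \]
  which has Laplace transform $(s+1/\lambda)^3/(s+1)^6$.  Choose
  $\epsilon>0$, independent of~$\lambda$, such that
  $\epsilon|\psi_\lambda''(t)|\le e^{-t/2}$ for all $t\ge0$.  Put
  $g(t)=-\epsilon\lambda^{-2}\psi_\lambda(\lambda t)$.  Then
  $g(0)=g'(0)=0$ and $|g''(t)|\le e^{-t}$, and $g$ has Laplace transform
  $-\epsilon(s+1)^3/(s+\lambda)^6$.  It follows that $e^{-t}+g''(t)$ is
  the density of a distribution $\mu$ of mean one, with
  $\bar G(t)=e^{-t}+g(t)$.  This distribution satisfies \eqref{eq:C},
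  because
  \[
    (1+s)L(s)-1=-\frac{\epsilon s^2(s+1)^4}{(s+\lambda)^6}.
  \]
  Further,
  \[
    D(s)=-\frac{2\epsilon(s+2)^3}{(s+1+\lambda)^6}
    +\int_0^\infty e^{-st}g(t)^2\,dt .
  \]
  In particular
  $D(0)=-16\epsilon(1+\lambda)^{-6}+\epsilon^2\lambda^{-5}\int_0^\infty\psi_\lambda^2$.
  The last integral has a positive limit as $\lambda\to\infty$, so we
  may fix $\lambda$ with $D(0)>0$.  Since $g(t)=O(t^2)$, we have
  $D(s)=-2\epsilon s^{-3}+O(s^{-4})$ as $s\to\infty$.  Hence $D$ has a
  positive zero.
\end{proof}

\begin{rem}
  For processor sharing, then, the conclusive distributions include the
  affine ones and form a proper subset of those satisfying
  \eqref{eq:C}.  We have not identified them exactly.  For example, the
  three-stage Erlang distribution satisfies \eqref{eq:C}, but we do not
  know whether it is conclusive under processor sharing.
\end{rem}

\section{Multi-class networks}
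\label{sec:multi}

We now use the processor-sharing model and the notation of Zachary
(2007, Section~3).  There are classes $1,\dots,N$, the index $0$ denotes
the outside, and the occupancy is $\vec n\in\Zp^N$.  Let $\vec e_i$ be
the $i$th unit vector, let $\vec e_0=0$, and put
$T_i^j\vec n=\vec n-\vec e_i+\vec e_j$.  External arrivals to class $j$
occur at rate $\phi_{0j}(\vec n)$.  Class $i\ge1$ is served at total
rate $\phi_i(\vec n)=\sum_{j=0}^N\phi_{ij}(\vec n)$, which is positive
exactly when $n_i>0$, and an individual completing there moves to $j$
with probability $\phi_{ij}(\vec n)/\phi_i(\vec n)$.

We exclude immediate feedback, so that $\phi_{ii}=0$ for all $i$.  We
assume that, with exponential workloads, the occupancy is irreducible
and positive recurrent on a closed set $Y\subseteq\Zp^N$, on which no
class is always empty.  We also assume that its stationary distribution
$\pi$, taken to be zero off $Y$, satisfies
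\begin{equation}\label{eq:flux2}
  \sum_{\vec n}\pi(\vec n)\sum_{i,j=0}^N\phi_{ij}(\vec n)<\infty .
\end{equation}
The partial balance equations state that
\begin{equation}\label{eq:pb}
  d_i(\vec n):=\sum_{j=0}^N\pi(T_i^j\vec n)\phi_{ji}(T_i^j\vec n)
  -\pi(\vec n)\sum_{j=0}^N\phi_{ij}(\vec n)=0
\end{equation}
for all $\vec n\in\Zp^N$ and $0\le i\le N$.  Under \eqref{eq:flux2} and
\eqref{eq:pb}, Theorem~2 of Zachary (2007) shows that $\pi$ is
stationary for the occupancy for every choice of workload distributions
of mean one.

\begin{theorem}\label{thm:multi}
  Consider a network satisfying the assumptions of the preceding
  paragraph up to \eqref{eq:flux2}, and let $\mu^1,\dots,\mu^{N-1}$ be
  affine.  Suppose that, for each $i\le N-1$, the network is stable with
  occupancy distribution $\pi$ when class $i$ has workload distribution
  $\mu^i$ and all other classes have exponential workloads.  Then all
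  the equations~\eqref{eq:pb} hold.  Consequently $\pi$ is stationary
  for arbitrary workload distributions of mean one in all $N$ classes
  simultaneously.
\end{theorem}

\begin{proof}
  With class $i$ under test, the network is of the kind considered in
  Section~\ref{sec:single}, with $k(\vec n)=n_i$ and $d=d_i$.  By
  Theorem~\ref{thm:main}, the functions $d_1,\dots,d_{N-1}$ vanish on
  $Y$.  They vanish off $Y$ because $Y$ is closed.

  For every $\vec n\in\Zp^N$ we have
  \[
    \sum_{i=0}^Nd_i(\vec n)=0,\qquad
    \sum_{i=0}^Nd_i(\vec n+\vec e_i)=0 .
  \]
  The first identity is the full balance equation for $\pi$.  The second
  holds since each term $\pi(\vec n+\vec e_i)\phi_{ij}(\vec n+\vec e_i)$
  occurs in it once with each sign.  Hence
  $d_N(\vec n+\vec e_N)=-d_0(\vec n)=d_N(\vec n)$.  As $d_N(\vec n)=0$
  when $n_N=0$, both $d_N$ and $d_0$ vanish identically.
\end{proof}

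\begin{rem}
  It is not possible to leave two classes untested, since they might
  form an unbalanced network which is independent of the other classes.
\end{rem}

\begin{rem}
  The counterexamples of Section~\ref{sec:fail} are networks of the
  present kind.  In that of Theorem~\ref{thm:lifo}, the coordinate $j$
  is the location of a single individual circulating among $M$ further
  classes.  When $M=2$ it may instead be taken to be the occupancy of
  one further class of capacity one.  In that of Theorem~\ref{thm:ps},
  the states $0$, $1$, $2_+$, $2_-$ may be identified with the states
  $(0,2)$, $(1,1)$, $(2,0)$, $(2,1)$ of a two-class network.
\end{rem}

\begin{example}
  \emph{Discriminatory processor sharing.}  Let $N=2$, with constant
  arrival rates $\nu_1,\nu_2>0$ such that $\nu_1+\nu_2<1$, no internal
  transitions, and
  \[
    \phi_{i0}(\vec n)=\frac{w_in_i}{w_1n_1+w_2n_2},\qquad\vec n\ne0,
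  \]
  where the weights $w_i$ are positive.  Here \eqref{eq:pb} reduces to
  detailed balance, and Kolmogorov's criterion on the square $\{0,1\}^2$
  forces $w_1=w_2$.  So, when the weights are unequal,
  Theorem~\ref{thm:multi} shows that giving \emph{any} affine
  distribution to either one of the classes changes the occupancy
  distribution, whatever the load.
\end{example}

\begin{example}
  \emph{Testing all classes at once.}  Let there be three classes,
  indexed modulo~$3$.  Every individual is served at unit rate and
  leaves the network on completion.  When the network is empty, each
  class receives arrivals at rate $\frac13$.  When the only individual
  present is in class $i$, arrivals occur at rate one and join class
  $i+1$.  There are no arrivals when two individuals are present.

  If all three classes have the same workload distribution $\mu$, the
  total occupancy is that of an Erlang loss system, whose stationary
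  distribution does not depend on $\mu$.  Given the total, the occupancy
  is uniformly distributed, by rotational symmetry.  The occupancy
  distribution is thus the same for \emph{every} common $\mu$.  Yet
  \eqref{eq:pb} fails, since the state $\vec e_i+\vec e_{i+1}$ is never
  entered by an arrival to class $i$.  So the separate tests in
  Theorem~\ref{thm:multi} cannot be replaced by any number of tests in
  which all the classes are changed alike.
\end{example}

\section*{References}

\begingroup\small
\setlength{\parindent}{0pt}

Bonald, T. and Prouti\`ere, A. (2002). Insensitivity in
processor-sharing networks. \emph{Performance Evaluation} \textbf{49},
193--209.

Bonald, T. and Prouti\`ere, A. (2003). Insensitive bandwidth sharing in
data networks. \emph{Queueing Systems} \textbf{44}, 69--100.

Fakinos, D. (1990). On the relation between partial balance and
insensitivity. \emph{J. Appl. Probab.} \textbf{27}.

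Holley, R. (1971). Free energy in a Markovian model of a lattice spin
system. \emph{Comm. Math. Phys.} \textbf{23}, 87--99.

Kelly, F. P. (1979). \emph{Reversibility and Stochastic Networks}.
Wiley, Chichester.

Konstantopoulos, P. and Walrand, J. (1989). A quasi-reversibility
approach to the insensitivity of generalized semi-Markov processes.
\emph{Probab. Engrg. Inform. Sci.} \textbf{3}.

Neuts, M. F. (1981). \emph{Matrix-Geometric Solutions in Stochastic
Models}. Johns Hopkins University Press, Baltimore.

Schassberger, R. (1977, 1978). Insensitivity of steady-state
distributions of generalized semi-Markov processes, Parts I and II.
\emph{Ann. Probab.} \textbf{5}, 87--99, and \textbf{6}, 85--93.

Whittle, P. (1985). Partial balance and insensitivity. \emph{J. Appl.
Probab.} \textbf{22}, 168--176.

Yau, H.-T. (1991). Relative entropy and hydrodynamics of
Ginzburg--Landau models. \emph{Lett. Math. Phys.} \textbf{22}, 63--80.

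Zachary, S. (2007). A note on insensitivity in stochastic networks.
\emph{J. Appl. Probab.} \textbf{44}, 238--248. arXiv:math/0611526.

\endgroup

\end{document}
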